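# Semi-Supervised Off-Policy Reinforcement Learning over Long Horizons: A Sharp Threshold for Surrogate Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

In health records, a patient's response to treatment guides the next treatment but can be recovered only by chart review. The unlabeled record holds just a noisy surrogate. We determine how many reviews are needed to evaluate a $T$-stage treatment regime to accuracy $\delta$ when unlabeled records are plentiful. Suppose the unlabeled outcome changes treatment probabilities by at most a factor $\Gamma$. The answer depends on how $\log\Gamma$ compares with two explicit information measures $I_{1/2}\le I_1$ of the surrogate. Up to logarithmic factors, the minimax number of labels is $T^{1/\alpha}\delta^{-2}$ below $I_{1/2}$, and $(T/\delta)^{1/\alpha}$ between $I_{1/2}$ and $I_1$, where $\alpha$ solves an explicit equation. Above $I_1$ it is $\exp\{(\log\Gamma-I_1)T+o(T)\}$. One estimator attains all three rates without fitting a model or choosing a tuning parameter. Randomly chosen labels must be exponentially numerous for every noisy surrogate. For binary outcomes and Markov dynamics, $I_1$ is also the exact threshold for learning a near-optimal regime from polynomially many labels.

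## 1 Introduction

Chronic diseases are managed through long sequences of decisions, each informed by the patient's response so far. Electronic health records document these sequences for very large cohorts. The response itself, however, usually has to be read from clinical notes by an expert, one visit at a time.

Sonabend-W et al. (2020) formulated this as a semi-supervised reinforcement learning problem. Covariates, treatments and outcome surrogates are known for a large cohort, and true outcomes for a small random subset. They stressed that the missing outcome of one stage is a feature of the next. For two stages and parametric working models, they obtained estimators with smaller asymptotic variance than the supervised ones. They closed by noting that inverse probability weights become unstable as the horizon grows, and suggested that unlabeled data could help.

That instability is the curse of horizon. Without further structure, off-policy evaluation needs a number of trajectories exponential in the number of stages (see Jiang and Li, 2016). A semi-supervised study has two resources, records and labels, and labels are far more expensive. We therefore ask whether the curse of horizon can be paid for entirely in unlabeled records.

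We show that it can if and only if the surrogate passes a sharp threshold. Let $\Gamma$ bound the effect of the unlabeled outcome on treatment probabilities. Let $I_1$ be the smallest Kullback–Leibler divergence between the surrogate distributions of two patient groups that share no outcome value. Let $I_{1/2}$ be the same minimum for the Rényi divergence of order $1/2$. Theorem 4 gives the following minimax label counts, where $\alpha$ is defined in Section 5.

| Strength of confounding | Labels needed for accuracy $\delta$ |
|---|---|
| $\log\Gamma<I_{1/2}$ | $\tilde\Theta(T^{1/\alpha}\delta^{-2})$, with $1<1/\alpha<2$ |
| $I_{1/2}\le\log\Gamma<I_1$ | $\tilde\Theta\{(T/\delta)^{1/\alpha}\}$, with $1/\alpha\ge2$ |
| $\log\Gamma=I_1$ | $\exp\{\tilde\Theta(\sqrt T)\}$ for fixed $\delta$ |
| $\log\Gamma>I_1$ | $\exp\{(\log\Gamma-I_1)T+o(T)\}$ for fixed $\delta$ |

The threshold reflects a competition. Among patients who happened to follow the target regime, those whose outcomes discouraged it are depleted by up to a factor $\Gamma$ per visit. Selecting charts by their surrogates enriches this group by about $e^{I_1}$ per visit. Theorem 1 makes this precise for arbitrary dynamics, with no mixing condition.

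Earlier work on surrogates and annotation design mostly concerns asymptotic variance (Cheng et al., 2021; Kallus and Mao, 2020; Zrnic and Candès, 2024). The closest is Chae et al. (2026), who optimize annotation probabilities for sequential off-policy evaluation. They assume bounded density ratios and treatments that do not depend on the unlabeled outcomes, and they leave outcome-dependent treatment open. We need neither assumption.

Without labels, hidden confounders can be handled by proxy assumptions (Tennenholtz et al., 2020) or by sensitivity bounds (Namkoong et al., 2020). Lee et al. (2023) study online learning when hidden states are revealed after each episode. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for logging policies that use only the observed history. The latter also analyze costly readings of the hidden state in a particular parametric family. To our knowledge, no threshold of the kind above was known. Our estimator combines two existing devices, which we credit in Sections 3 and 4.

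Section 2 sets up the problem. Section 3 describes how to emulate a trial by chart review, and Section 4 turns this into a value estimator. Section 5 states the results, Section 6 gives numerical values of the thresholds, and Section 7 discusses limitations. Proofs and technical lemmas are in Appendices A and B.

## 2 Problem setup

At visit $t=1,\dots,T+1$ a patient has covariates $O_t\in\mathcal O$, an outcome $Y_t\in\mathcal Y$ and a surrogate $W_t\in\mathcal W$. For $t\le T$ a treatment $A_t\in\{0,1\}$ follows. All alphabets are finite, $k=|\mathcal Y|\ge2$, and $\mathcal O$ may be arbitrarily large. Write
$$H_t=(O_1,W_1,A_1,\dots,A_{t-1},O_t,W_t),\qquad X_t=(H_t,A_t).$$
The patient's *record* is $U=H_{T+1}$. With $X_0$ and $Y_0$ constant, the observational law $\mathbb P$ is generated by
$$(O_t,Y_t)\sim F_t(\cdot\mid X_{t-1},Y_{t-1}),\qquad W_t\sim K_t(\cdot\mid Y_t;X_{t-1},O_t),\qquad A_t\sim\pi_t(\cdot\mid H_t,Y_t),\tag{1}$$
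where $\pi_t>0$. All kernels are unknown. They may depend on the whole recorded history, and on the outcomes through the latest one.

A regime $d$ is a sequence of kernels $d_t(\cdot\mid H_t)$. When $k=2$ we also allow regimes $d_t(\cdot\mid H_t,Y_t)$ that react to the true outcome. Let $\mathbb Q$ be the law obtained by replacing $\pi_t$ with $d_t$ in (1). Then $\mathbb Q\ll\mathbb P$. Under consistency and no unmeasured confounding given $(H_t,Y_t)$, $\mathbb Q$ is the counterfactual law under $d$ (Robins, 1986). For a known function $R\in[0,1]$ of the trajectory, the value is $V=\mathbb E_{\mathbb Q}R$.

We work mainly with an *ideal cohort*, the limit of unlimited unlabeled data. The analyst knows the law of $U$ and may call up new independent patients with any record of positive probability. Reading one outcome $Y_t$ of one patient costs one *label*. All choices may be adaptive and randomized. A finite cohort can be simulated from the ideal one, so our lower bounds hold for every cohort size. Section 5.3 gives sizes that suffice for the upper bounds.

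We call $\mathbb P$ *Markov* if $F_t$ and $K_t$ use $X_{t-1}$ only through $(O_{t-1},W_{t-1},A_{t-1})$, and $\pi_t$ uses $H_t$ only through $(O_t,W_t)$. Markov regimes are defined in the same way.

## 3 Semi-Supervised Trial Emulation

### 3.1 Traditional emulation

With fully labeled data, a trajectory under $d$ can be assembled from pieces. At each stage one finds an unused patient with the current state and the prescribed treatment, and copies that patient's next transition. This idea underlies the artificial trajectories of Fonteneau et al. (2013) and the queue-based evaluator of Mandel et al. (2016).

### 3.2 Semi-supervised emulation

Here part of the state is hidden, so a match must be found by reading charts. A *run* builds one synthetic patient as follows.

**Step I: Initialization.** Draw a random patient, read $Y_1$, and copy $(O_1,Y_1,W_1)$. Then repeat Steps II and III for $t=1,\dots,T$.

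**Step II: Search.** Draw the synthetic treatment from $d_t$. Let $x_t$ and $y_t$ be the synthetic values of $X_t$ and $Y_t$. Draw new patients from $\mathbb P(\cdot\mid X_t=x_t)$ and read their $Y_t$ until one has $Y_t=y_t$.

**Step III: Transition.** Read $Y_{t+1}$ for that patient and copy $(O_{t+1},Y_{t+1},W_{t+1})$.

By (1), the synthetic trajectory has law exactly $\mathbb Q$. Given the trajectory, the number $G_t$ of charts searched at stage $t$ is geometric with success probability
$$p_t=\mathbb P(Y_t=y_t\mid X_t=x_t).$$
The run costs $G=1+\sum_{t=1}^T(G_t+1)$ labels.

## 4 Semi-Supervised Off-Policy Evaluation

The cost $G$ can be heavy tailed, so completing every run is wasteful. We abandon runs at random and reweight the survivors, in the manner of McLeish (2011) and Rhee and Glynn (2015). Given a budget of $n\ge2$ labels, let $n_0=\lfloor n/2\rfloor$.

**Step I: Random cap.** Before each run, draw an independent $\bar G\in\{1,\dots,n_0\}$ with $\Pr(\bar G\ge l)=l^{-1/2}$ for $l\le n_0$. Abandon the run if it is incomplete after $\bar G$ labels.

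**Step II: Reweighting.** Give the run the score $R\sqrt G$ if it is completed, and $0$ otherwise.

**Step III: Averaging.** Stop after the first run that brings the total cost to at least $n_0$. Let $\hat V$ be the average score of all runs.

This procedure uses at most $n$ labels. Its only inputs are $d$, $R$ and $n$.

## 5 Theoretical Results

Fix $\Gamma>1$ and a stochastic matrix $K(w\mid y)$ with positive entries. Put
$$\gamma=\log\Gamma,\qquad \kappa=\max_{w,y,y'}\frac{K(w\mid y)}{K(w\mid y')}.$$
The positive constants $c,C,T_0$ depend only on $(K,\Gamma)$.

**Assumption 1.** For all $t,a,h,y,y'$, we have $\pi_t(a\mid h,y)\le\Gamma\,\pi_t(a\mid h,y')$.

**Assumption 2.** For all $t,x,o$, the matrix $K$ is the product of $K_t(\cdot\mid\cdot\,;x,o)$ with some stochastic matrix on $\mathcal W$.

Assumption 1 follows from the usual positivity condition $\pi_t\ge\nu$, with $\Gamma=(1-\nu)/\nu$. It is weaker, since it does not restrict how treatment depends on the record. Assumption 2 says that the surrogate is always at least as informative as $K$, in Blackwell's sense. Its errors may be unknown and may vary with the history. Let $\mathcal P_T$ be the set of laws (1) that satisfy both assumptions.

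Let $\mathcal D$ be the compact set of pairs $(f,g)=(\lambda_0K,\lambda_1K)$, where $\lambda_0,\lambda_1$ are distributions on $\mathcal Y$ with disjoint supports. For $s\in[0,1]$ define
$$B(s)=\max_{(f,g)\in\mathcal D}\sum_wf(w)^{1-s}g(w)^s,\qquad \rho(s)=\Gamma^sB(s).$$
The two thresholds are
$$I_1=\min_{(f,g)\in\mathcal D}\mathrm{KL}(f\,\|\,g),\qquad I_{1/2}=-2\log B(1/2).$$
If $\gamma<I_1$, Lemma B.1 shows that
$$\rho(\alpha)=1\tag{2}$$
has a unique root $\alpha\in(0,1)$. It also shows that $\rho<1$ on $(0,\alpha)$, and that $\alpha>1/2$ exactly when $\gamma<I_{1/2}$.

### 5.1 Theoretical results for trial emulation

**Theorem 1 (Moments of the search cost).** *For every $\mathbb P\in\mathcal P_T$, every regime, every $t\le T$ and every $s\in(0,1)$,*
$$\mathbb E_{\mathbb Q}\,p_t^{-s}\le4\kappa k\sum_{j=1}^t\rho(s)^j.$$
*In particular, if $\gamma<I_1$ and $s<\alpha$, this moment is bounded uniformly in $t$ and $T$.*

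**Remark 1.** The quantity $p_t$ comes from a misspecified filter, which treats assigned treatments as evidence about the outcome. Theorem 1 says that this filter does not lose track of the true outcome when $\gamma<I_1$. Even-Dar et al. (2007) and Golowich et al. (2023) study robustness and stability of filters through an observability constant, which equals the minimal total variation distance over $\mathcal D$. The function $B$ replaces that constant here, and Theorem 4 shows that it gives the exact threshold and exponent.

**Theorem 2 (Cost of an emulated trial).** *Let $\mathbb P\in\mathcal P_T$ and $s\in(0,1)$. Under any regime,*
$$\mathbb E\,G^s\le\Psi(s):=8\kappa kT\sum_{j=0}^T\rho(s)^j.$$
*Any trial of $m$ patients, in which each patient's regime may depend on the earlier patients' trajectories, can be simulated exactly. With probability at least $1-\beta$ this takes at most $\{m\Psi(s)/\beta\}^{1/s}$ labels.*

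Below the threshold, online reinforcement learning algorithms can therefore be run on an observational cohort at polynomial cost in labels.

**Corollary 1 (Learning an optimal regime).** *Let $\mathcal Y=\{0,1\}$ and $R=Y_{T+1}$. The following are equivalent.*

*(i) $\gamma<I_1$.*

*(ii) Some procedure uses a number of labels polynomial in $(|\mathcal O|,T,1/\delta)$ and, for every Markov $\mathbb P\in\mathcal P_T$, returns with probability at least $3/4$ a regime whose value is within $\delta$ of the best.*

### 5.2 Theoretical results for estimation of the value function

Let $n^*(T,\delta)$ be the least $n$ with the following property. For every $\mathcal O$, $d$ and $R$, some procedure with at most $n$ labels estimates $V$ to within $\delta$, with probability at least $3/4$ under each $\mathbb P\in\mathcal P_T$.

**Theorem 3 (Error of $\hat V$).** *Under any law of the form (1), with probability at least $1-\beta$,*
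$$|\hat V-V|\le\frac4\beta\,\mathbb E\sqrt{\min(G/n_0,1)}.$$
*Consequently, for all $s,\delta\in(0,1)$,*
$$n^*(T,\delta)\le4\,\Psi(s)^{1/s}\,(16/\delta)^{\max(2,1/s)}.\tag{3}$$

Our main result shows that (3), optimized over $s$, is essentially sharp.

**Theorem 4 (Label complexity).** *Let $T\ge T_0$, $e^{-cT}\le\delta\le1/512$ and $\Lambda=\log(T/\delta)$.*

*(a) If $\gamma<I_{1/2}$, then*
$$c\Big(\frac{T}{\log^{3/2}T}\Big)^{1/\alpha}\frac1{\delta^2}\le n^*(T,\delta)\le C\,(T\log T)^{1/\alpha}\frac1{\delta^2}.$$
*This also holds for $\delta<e^{-cT}$.*

*(b) If $I_{1/2}\le\gamma<I_1$, then*
$$c\Big(\frac{T}{\delta\Lambda^{3/2}}\Big)^{1/\alpha}\le n^*(T,\delta)\le C\Big(\frac{T\Lambda}{\delta}\Big)^{1/\alpha}.$$

*(c) If $\gamma\ge I_1$, then*
$$(\gamma-I_1)T+v\sqrt T-2\le\log n^*(T,\delta)\le(\gamma-I_1)T+C\sqrt{T\Lambda},$$
*where $v\ge0$ depends only on $K$ and is positive whenever $I_1>0$.*

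*The estimator $\hat V$ attains every upper bound. The lower bounds hold even when the propensities and surrogate kernels are known, the regime is "always treat", and $R$ is a function of the final outcome.*

**Remark 2.**

1) The upper bounds involve neither $|\mathcal O|$ nor any overlap or coverage coefficient.

2) Charging per patient instead of per outcome changes $n^*$ by at most a factor $T+1$. The threshold for polynomial cost is therefore the same.

3) The two thresholds resemble the cutoff rate and the capacity in sequential decoding, where the computation also has a Pareto tail (Jacobs and Berlekamp, 1967; Arıkan, 1996). This is only an analogy, and $I_1$ is not the Shannon capacity of $K$. For example, $I_1=0$ exactly when the rows of $K$ are linearly dependent.

The charts must be chosen deliberately. The random annotation design of Sonabend-W et al. (2020) does not escape the curse of horizon for any $K$.

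**Proposition 1 (Random labels).** *Suppose the analyst knows the law of $U$ and receives $n$ independent, fully labeled trajectories. If $\delta<c$, estimating $V$ to within $\delta$ with probability $3/4$ throughout $\mathcal P_T$ can require $n\ge(1+\Gamma)^{T-1}/2$.*

### 5.3 Theoretical results for finite cohorts

Given $N$ records, form $T+1$ disjoint folds of size $\lfloor N/(T+1)\rfloor$. Use fold $0$ for initialization and fold $t$ for the searches at stage $t$. Never reuse a patient, and abort if no unused match remains.

**Proposition 2.** *Let $\mathbb P\in\mathcal P_T$ satisfy $\pi_t\ge\nu$, and put $D=2|\mathcal O||\mathcal W|/\nu$.*

*(a) The finite-cohort estimator can be coupled to equal $\hat V$ except with probability at most $2n^2(T+1)D^T/N$.*

*(b) Suppose also that $\mathbb P$ and $d$ are Markov, that $\gamma<I_1$, and that $0<s<\alpha$. Let $\mathcal C$ bound the $\mathbb Q$-to-$\mathbb P$ probability ratio of $(O_t,W_t,A_t,Y_t)$ for all $t$. Match only on the last $j+1$ visits, where*
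$$j=\lceil\log\mathcal C/\log\{1/\rho(s)\}\rceil+1.$$
*Then Theorems 1 and 3 and the bound $\mathbb EG^s\le\Psi(s)$ remain valid for this $s$. The coupling fails with probability at most*
$$n^2(T+1)^2D^3\,\mathcal C^{\,1+\log D/\log\{1/\rho(s)\}}\big/N.$$

For fixed $D$, a cohort polynomial in $T$, $1/\delta$ and the coverage coefficient $\mathcal C$ thus suffices. The number of labels does not depend on $\mathcal C$.

## 6 Numerical illustration

Consider a binary response and a binary surrogate whose sensitivity and specificity are always at least $1-\varepsilon>1/2$. Assumption 2 then holds with $K$ the binary symmetric channel with error $\varepsilon$, and
$$e^{I_{1/2}}=\frac1{4\varepsilon(1-\varepsilon)},\qquad e^{I_1}=\Big(\frac{1-\varepsilon}{\varepsilon}\Big)^{1-2\varepsilon}.$$

| Sensitivity and specificity | Root-$n$ rate with polynomial cost in $T$ | Polynomial cost |
|---|---|---|
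| 0.80 | $\Gamma<1.56$ | $\Gamma<2.30$ |
| 0.90 | $\Gamma<2.78$ | $\Gamma<5.80$ |
| 0.95 | $\Gamma<5.26$ | $\Gamma<14.2$ |
| 0.99 | $\Gamma<25.3$ | $\Gamma<90.3$ |

Take accuracy $0.90$. The label complexity is about $T^{1.53}/\delta^2$ for $\Gamma=2$, about $(T/\delta)^{3.3}$ for $\Gamma=4$, and about $1.38^T$ for $\Gamma=8$. These figures are evaluations of Theorem 4, not simulations.

## 7 Discussion

At a fixed horizon, a better surrogate lowers an asymptotic variance. Over long horizons it determines the degree of the polynomial label cost, and whether that cost is polynomial at all. The required accuracy does not grow with the horizon.

Three limitations remain. First, parts (a) and (b) of Theorem 4 have logarithmic gaps. Second, our method matches records exactly, and we do not claim that the cohort sizes in Proposition 2 are optimal. Third, model (1) lets only the latest outcome act directly. Some such restriction is necessary: if the first outcome may influence all later stages directly, the cost is exponential for every $K$ (Remark A.1). Finding the threshold for outcomes with a fixed longer memory is an open problem.

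## References

Arıkan, E. (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inform. Theory* 42.

Chae, W., Nwankwo, E., Qin, H. and Zhou, A. (2026). Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707.

Cheng, D., Ananthakrishnan, A. N. and Cai, T. (2021). Robust and efficient semi-supervised estimation of average treatment effects with application to electronic health records data. *Biometrics* 77.

Even-Dar, E., Kakade, S. M. and Mansour, Y. (2007). The value of observation for monitoring dynamic systems. *IJCAI*.

Fonteneau, R., Murphy, S. A., Wehenkel, L. and Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Ann. Oper. Res.* 208.

Golowich, N., Moitra, A. and Rohatgi, D. (2023). Planning and learning in partially observable systems via filter stability. *STOC*.

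Jacobs, I. M. and Berlekamp, E. R. (1967). A lower bound to the distribution of computation for sequential decoding. *IEEE Trans. Inform. Theory* 13.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

Jin, C., Allen-Zhu, Z., Bubeck, S. and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.

Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.

Lee, J., Agarwal, A., Dann, C. and Zhang, T. (2023). Learning in POMDPs is sample-efficient with hindsight observability. *ICML*.

Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y. and Chen, C. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

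Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.

Namkoong, H., Keramati, R., Yadlowsky, S. and Brunskill, E. (2020). Off-policy policy evaluation for sequential decisions under unobserved confounding. arXiv:2003.05623.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Sonabend-W, A., Laha, N., Ananthakrishnan, A. N., Cai, T. and Mukherjee, R. (2020). Semi-supervised off policy reinforcement learning. arXiv:2012.04809.

Tennenholtz, G., Shalit, U. and Mannor, S. (2020). Off-policy evaluation in partially observable environments. *AAAI*.

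Zrnic, T. and Candès, E. (2024). Active statistical inference. *ICML*.

## Appendix A. Proof of Main Results

### A.1 Results for trial emulation

**Proof of Theorem 1.** Put $r=1/(1-s)$. For a recorded variable $X$ and an outcome $Y$, let $\phi$ be the ratio of their joint probability under $\mathbb Q$ to that under $\mathbb P$. Let $q(y\mid x)$ and $p(y\mid x)$ be the conditional laws of $Y$ under $\mathbb Q$ and $\mathbb P$. Define the mixed norm
$$\mathcal N(X,Y)=\mathbb E_{\mathbb P}\big[\mathbb E_{\mathbb P}(\phi^r\mid X)^{1/r}\big]=\sum_x\mathbb Q(x)\Big[\sum_y\{q(y\mid x)\,p(y\mid x)^{-s}\}^r\Big]^{1/r}.\tag{4}$$
The equality uses $r-1=rs$, and terms of probability zero are omitted. Comparing the $\ell^1$ and $\ell^r$ norms on $\mathbb R^k$ gives
$$\mathcal N(X,Y)\le\mathbb E_{\mathbb Q}\,p(Y\mid X)^{-s}\le k\,\mathcal N(X,Y).\tag{5}$$
If $k=2$, one of the two values $p(y\mid x)$ is at least $1/2$, so also
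$$\mathbb E_{\mathbb Q}\,p(Y\mid X)^{-s}\le\mathcal N(X,Y)+2.\tag{6}$$
Let $\mathcal N_t=\mathcal N(X_t,Y_t)$, so that $\mathcal N_0=1$. We follow the norm through the three kernels in (1).

(I) *Transition.* Put $X'=(X_{t-1},O_t)$. Let $\phi$ and $\phi'$ be the ratios for $(X_{t-1},Y_{t-1})$ and $(X',Y_t)$. Both laws use $F_t$, so $\phi'=\mathbb E_{\mathbb P}(\phi\mid X',Y_t)$. Convexity of $z^r$ and then concavity of $z^{1/r}$ give
$$\mathcal N(X',Y_t)\le\mathbb E_{\mathbb P}\big[\mathbb E_{\mathbb P}(\phi^r\mid X')^{1/r}\big]\le\mathcal N_{t-1}.$$

(II) *Surrogate.* Both laws use $K_t$, so the ratio for $(H_t,Y_t)$ is still $\phi'$. Fix a value of $X'$. Write $p$ for the conditional $\mathbb P$-law of $Y_t$ and $K'$ for the surrogate kernel there. Set
$$z_1=\sum_yp(y)\phi'(y),\qquad z_r=\Big\{\sum_yp(y)\phi'(y)^r\Big\}^{1/r}.$$
Values of $X'$ with $z_r=0$ contribute nothing. Otherwise define the distribution $\mu(y)=p(y)\phi'(y)^r/z_r^r$. It satisfies
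$$\sum_y\mu(y)^{1-s}p(y)^s=z_1/z_r.$$
So when $z_r$ is much larger than $z_1$, the laws $\mu$ and $p$ are nearly disjoint, and the surrogate must separate them.

By Bayes' rule, $\mathbb E_{\mathbb P}(\phi'^r\mid X',W_t=w)=z_r^r\,(\mu K')(w)/(pK')(w)$. Hence
$$\mathbb E_{\mathbb P}\big[\mathbb E_{\mathbb P}(\phi'^r\mid H_t)^{1/r}\,\big|\,X'\big]=z_r\sum_w(\mu K')(w)^{1-s}(pK')(w)^s\le B(s)(z_r+\kappa z_1),$$
where the inequality is Lemma B.2. Now average over $X'$. Since $\mathbb E_{\mathbb P}z_1=1$ and $\mathbb E_{\mathbb P}z_r=\mathcal N(X',Y_t)$, part (I) gives
$$\mathcal N(H_t,Y_t)\le B(s)(\mathcal N_{t-1}+\kappa).$$

(III) *Treatment.* Assumption 1 and Bayes' rule give $p(y\mid h,a)\ge p(y\mid h)/\Gamma$. If $d_t$ does not use $Y_t$, then $q(y\mid h,a)=q(y\mid h)$, and (4) gives $\mathcal N_t\le\Gamma^s\mathcal N(H_t,Y_t)$. If $k=2$ and $d_t$ uses $Y_t$, then (5) and (6) give
$$\mathcal N_t\le\Gamma^s\,\mathbb E_{\mathbb Q}\,p(Y_t\mid H_t)^{-s}\le\Gamma^s\{\mathcal N(H_t,Y_t)+2\}.$$

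Since $B(s)\ge1/\kappa$ by Lemma B.1, both cases yield
$$\mathcal N_t\le\rho(s)(\mathcal N_{t-1}+3\kappa).\tag{7}$$
Iterating gives $\mathcal N_t\le4\kappa\sum_{j=1}^t\rho(s)^j$, and (5) completes the proof. ∎

**Proof of Theorem 2.** Jensen's inequality, applied given the synthetic trajectory, shows $\mathbb EG_t^s\le\mathbb E_{\mathbb Q}p_t^{-s}$. Subadditivity of $z^s$ and Theorem 1 then give
$$\mathbb EG^s\le1+2\sum_t\mathbb EG_t^s\le\Psi(s).$$
To simulate a trial, perform one run per patient. Given the earlier runs, each run has the correct law and obeys the same bound. The total cost therefore has $s$-th moment at most $m\Psi(s)$, and Markov's inequality applies. ∎

### A.2 Upper bounds for the value function

**Proof of Theorem 3.** Let $\sigma=\mathbb E\sqrt{\min(G,n_0)}$. Extend the procedure to an infinite sequence of independent runs, with scores $\psi_1,\psi_2,\dots$. Each score is distributed as $\psi=R\sqrt G\,1\{G\le\bar G\}$. Integrating out $\bar G$ gives
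$$\mathbb E\psi=\mathbb E[R\,1\{G\le n_0\}],\qquad\mathbb E\psi^2\le\sigma,\qquad\mathbb E\min(G,\bar G)=\mathbb E\sum_{l\le\min(G,n_0)}l^{-1/2}\le2\sigma.$$
In particular $|\mathbb E\psi-V|\le\Pr(G>n_0)\le\sigma/\sqrt{n_0}$.

Let $m_0=\lceil\beta n_0/(4\sigma)\rceil$. By Markov's inequality, the procedure stops after fewer than $m_0$ runs with probability at most $2\sigma(m_0-1)/n_0\le\beta/2$.

The running means $\bar\psi_m$ form a reverse martingale. Doob's inequality therefore gives
$$\Pr\Big(\sup_{m\ge m_0}|\bar\psi_m-\mathbb E\psi|>\frac{\sqrt8\,\sigma}{\beta\sqrt{n_0}}\Big)\le\frac{\sigma}{m_0}\cdot\frac{\beta^2n_0}{8\sigma^2}\le\frac\beta2.$$
The first claim follows because $\sqrt8/\beta+1\le4/\beta$.

For (3), take $\beta=1/4$. If $s\le1/2$, then $\sigma/\sqrt{n_0}\le\Psi(s)n_0^{-s}$. If $s\ge1/2$, Jensen's inequality gives $\sigma/\sqrt{n_0}\le\{\Psi(s)^{1/s}/n_0\}^{1/2}$. In either case $n_0=\lceil\Psi(s)^{1/s}(16/\delta)^{\max(2,1/s)}\rceil$ suffices. ∎

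**Proof of the upper bounds in Theorem 4.** For (b), take $s=\alpha-1/\Lambda$, which is at least $\alpha/2$ for $T\ge T_0$. Lemma B.1 gives $\Psi(s)\le CT\Lambda$. Since $1/s-1/\alpha\le C/\Lambda$, replacing $1/s$ by $1/\alpha$ in the exponents of (3) costs only a constant factor.

For (a), argue in the same way with $s=\alpha-1/\log T$, which exceeds $1/2$ for $T\ge T_0$.

For (c), take $s=\sqrt{\Lambda/T}\le1/2$. Lemma B.1 gives $\rho(s)\ge1$, so $\Psi(s)\le8\kappa kT(T+1)\rho(s)^T$. The same lemma and (3) then yield
$$\log n^*\le(\gamma-I_1)T+CsT+C\Lambda/s.\qquad∎$$

### A.3 Lower bounds for the value function

Fix $(f,g)=(\lambda_0K,\lambda_1K)\in\mathcal D$, and fix points $y_0,y_1$ in the supports of $\lambda_0,\lambda_1$. Define the *type* $Z(y)$ of an outcome to be $1$ on the support of $\lambda_1$ and $0$ elsewhere. In all constructions the regime always treats, and
$$K_t=K,\qquad\pi_t(1\mid h,y)=\Gamma^{Z(y)}/(1+\Gamma).$$
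Both assumptions hold. Covariates are constant unless stated otherwise. We use two building blocks.

*A hiding phase of length $j$ and level $L\ge1$.* Draw a fresh fair type $Z$. For $j$ visits, draw the outcomes independently from $\lambda_Z$. This has the form (1), because each outcome determines $Z$. Put
$$S_j=\sum_{i=1}^j\Big\{\gamma+\log\frac{g(W_i)}{f(W_i)}\Big\},$$
where $i$ indexes the visits of the phase. Call the phase *critical* if all $j$ treatments equal $1$ and $S_j\ge\log L$. Under $\mathbb P$, given the record at the end of a critical phase, the probability that $Z=0$ is
$$\eta=1/(1+e^{S_j})\le\min(1/2,1/L).$$
Let $\zeta=\Pr(S_j\ge\log L)$ when the $W_i$ are independent with law $f$. Then $\mathbb Q(\text{critical},Z=0)=\zeta/2$.

*A testing visit with switch $\chi\in\{0,1\}$.* The switch is a function of the earlier record. Draw a fresh fair type $Z$ and an outcome from $\lambda_Z$. Let $\bar p(w,a)=\mathbb P(Z=1\mid W=w,A=a)$. The covariate that follows the treatment is a bit with mean
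$$\tfrac12+\tfrac\chi2\{\bar p(W,A)-Z\}.$$
Under $\mathbb P$ this bit is fair given the preceding record, whatever $\chi$ is. Under $\mathbb Q$ its mean is $1/2+\chi b$, where
$$b=\frac12\sum_w\frac{f(w)+g(w)}2\Big\{\frac{\Gamma g(w)}{f(w)+\Gamma g(w)}-\frac{g(w)}{f(w)+g(w)}\Big\}>0.$$

**Proof of Proposition 1.** Set $Y_t=y_0$ for $t<T$. Make visit $T$ a testing visit with $\chi=\theta\,1\{A_1=\dots=A_{T-1}=1\}$, where $\theta\in\{0,1\}$. Let the final outcome be $y_1$ if the bit is $1$ and $y_0$ otherwise, and let $R=1\{Y_{T+1}=y_1\}$.

The law of $U$ does not depend on $\theta$, and the two values differ by $b$. The two laws of a labeled trajectory are within total variation $(1+\Gamma)^{-(T-1)}$. If $\delta<b/2$, a successful estimator forces total variation at least $1/2$ between the two samples. Hence $n\ge(1+\Gamma)^{T-1}/2$. ∎

**Proof of the lower bound in Theorem 4(c).** Choose $(f,g)$ attaining $I_1$, and let $v^2$ be the variance of $\log(g/f)$ under $f$. If $v=0$, then $f=g$ and $I_1=0$. Use a single hiding phase with
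$$j=T,\qquad\log L=(\gamma-I_1)T+v\sqrt T.$$
If $v=0$, then $\zeta=1$. Otherwise the central limit theorem gives $\zeta\ge0.15$ for large $T$.

Let $\theta\in\{0,1\}$ and $R=1\{Y_{T+1}=y_1\}$. The final outcome lies in $\{y_0,y_1\}$, and equals $y_0$ if the phase is not critical. If the phase is critical, it equals $y_1$ with probability
$$\theta\quad\text{when }Z=0,\qquad\frac{1/2-\eta\theta}{1-\eta}\quad\text{when }Z=1.$$
Given a critical $X_T$, the final outcome is fair under $\mathbb P$. So the law of $U$ does not depend on $\theta$.

For a critical $x$, the definition of $\eta$ gives
$$\mathbb Q(X_T=x,Z=1)\,\frac{\eta}{1-\eta}=\Gamma^{-T}\,\mathbb Q(X_T=x,Z=0).$$
The two values therefore satisfy $V_1-V_0=(1-\Gamma^{-T})\zeta/2>1/16$ for large $T$.

Now compare the two conditional laws of a patient's outcomes given $U$. They agree if the phase is not critical. If it is critical, three facts hold:

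- The law of $Y_{T+1}$ given $U$ does not depend on $\theta$.
- Given also $Y_{T+1}$, the probability that $Z=0$ is at most $2\eta$.
- Given also $Z$, the law of $(Y_1,\dots,Y_T)$ does not depend on $\theta$.

So the two conditional laws are within total variation $2/L$. A procedure with $n$ labels reads at most $n$ patients, so its two transcripts can be coupled to agree except with probability $2n/L$. Success under both laws requires $2n/L\ge1/2$, that is, $n\ge L/4$. ∎

**Remark A.1.** Suppose that later kernels were allowed to use $Y_1$. In the last construction, set $Y_t=y_0$ for $2\le t\le T$, but let the propensities and the final kernel use $Z(Y_1)$. After $T$ treatments equal to $1$, the posterior log odds of $Z=1$ are at least $\gamma T-\log\kappa$. The same proof then gives $n\ge\Gamma^T/(4\kappa)$ for large $T$ and every $K$.

For the polynomial bounds we repeat short hiding phases. We also prevent the analyst from using the later record to locate the rare patients of type $0$.

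**Lemma A.1.** *Let $j\ge1$ and $L\ge2$ be integers, and let $\ell=\lceil2b^{-2}\log(4T)\rceil$. Suppose $j+\ell\le T$, and put $\omega=\min\{1,T\zeta/(j+\ell)\}$. If $0<\delta\le\omega/512$, then $n^*(T,\delta)\ge cL\omega^2/\delta^2$.*

**Proof.** (I) *Construction.* The parameters are $\sigma_i\in\{1,\dots,L\}$ and $\xi_i\in\{0,1\}$ for $i=1,\dots,m$, with $m$ chosen later. A *round* is a hiding phase of length $j$ and level $L$, followed by $\ell$ testing visits.

The covariate that follows the last treatment of the hiding phase is a *ticket* $(J,E)\in\{1,\dots,m\}\times\{1,\dots,L\}$. The index $J$ is uniform and independent of the past. If the phase is not critical, $E$ is also uniform and independent. If it is critical and $Z=0$, then $E=\sigma_J$. If it is critical and $Z=1$, then $E=e$ with probability
$$\frac{1/L-\eta\,1\{e=\sigma_J\}}{1-\eta}.$$
This is a distribution because $\eta\le1/L$. Under $\mathbb P$ the ticket is uniform given the preceding record.

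The testing visits of the round all use the switch $\chi=\xi_J\,1\{\text{critical},\,E=\sigma_J\}$. The round is *flagged* if the mean of its $\ell$ bits exceeds $1/2+b/2$.

Let $h=\mathbb Q(\text{critical},\,E=\sigma_J)$. This number does not depend on the parameters or on $m$, and $h\ge\zeta/2$. Perform
$$M=\min\{\lfloor T/(j+\ell)\rfloor,\ \lfloor1/h\rfloor\}$$
rounds, so that $\omega/4\le Mh\le1$. Afterwards hold the outcome at $y_1$ if some round was flagged, and at $y_0$ otherwise. Let $R=1\{Y_{T+1}=y_1\}$.

Under $\mathbb P$, tickets are conditionally uniform and bits are conditionally fair. Hence the law of $U$ does not depend on $(\sigma,\xi)$.

(II) *The value.* Under $\mathbb Q$ the rounds are independent and identically distributed. Let $e_\chi$ be the probability of a flag given $\chi$. Hoeffding's inequality gives $e_0\le1/(4T)$ and $e_1\ge3/4$. With $\bar\xi=m^{-1}\sum_i\xi_i$, the value is
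$$V(\bar\xi)=1-\{1-e_0-\bar\xi h(e_1-e_0)\}^M.$$
For $\theta\in[0,1/2]$ we have $M(e_0+\theta h)\le3/4$. Bernoulli's inequality then gives
$$V'(\theta)\ge Mh(e_1-e_0)/4\ge\omega/32.\tag{8}$$

(III) *Reduction to probes.* A *probe* at $(i,e)$ returns $\xi_i$ if $e=\sigma_i$, and a blank otherwise. Given $U$, the outcomes in different rounds are independent. The conditional law of a round's outcomes is determined by $U$ and by the answer to a probe at that round's ticket. Outcomes after the last round are functions of $U$.

When a label is first requested in a given round of a given patient, we can therefore make one probe and generate all outcomes of that round. So a procedure with $n$ labels can be simulated with at most $n$ probes.

(IV) *Testing.* Put $\Delta=64\delta/\omega\le1/8$ and $\theta_\pm=1/4\pm\Delta$. Consider the two priors under which all parameters are independent, each $\sigma_i$ is uniform, and each $\xi_i$ is Bernoulli$(\theta_\pm)$. Take $m$ so large that $|\bar\xi-\theta_\pm|<\Delta/2$ with probability at least $15/16$.

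On that event, (8) places the value more than $\delta$ above or below $V(1/4)$, according to the sign. A successful estimator thus yields a test with both error probabilities at most $5/16$. The two transcript laws are then at total variation distance at least $3/8$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $9/32$.

Call an index $i$ *found* once some probe has returned $\xi_i$. While at most $L/2$ values of $\sigma_i$ have been excluded, a probe finds $i$ with conditional probability at most $2/L$. At most $2n/L$ indices receive more than $L/2$ probes. So the expected number of indices found is at most $4n/L$.

The conditional probability of finding an index is the same under both priors. By the chain rule, the divergence is therefore at most
$$\frac{4n}L\,\mathrm{KL}\{\mathrm{Ber}(\theta_-)\,\|\,\mathrm{Ber}(\theta_+)\}\le\frac{4n}L\cdot\frac{4\Delta^2}{\theta_+(1-\theta_+)}\le\frac{86\,n\Delta^2}L.$$
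Comparing the two bounds gives $n\ge cL/\Delta^2$. ∎

**Proof of the lower bounds in Theorem 4(a) and (b).** Choose $(f,g)$ attaining $B(\alpha)$. Put
$$x(w)=\gamma+\log\{g(w)/f(w)\},\qquad\varphi(s)=\sum_wf(w)e^{sx(w)}.$$
The function $\varphi$ is convex, $\varphi(0)=\varphi(\alpha)=1$, and $\varphi\le\rho<1$ on $(0,\alpha)$. Hence $x$ is not constant, and $\tilde f=fe^{\alpha x}$ is a distribution under which $x$ has mean $\bar x=\varphi'(\alpha)>0$.

By the Berry–Esseen theorem there is a constant $C_1$ such that, for all large $j$,
$$\Pr\nolimits_{\tilde f}(j\bar x\le S_j\le j\bar x+C_1)\ge j^{-1/2}.$$
Take $j=\lceil(\log L)/\bar x\rceil$. For all large $L$, a change of measure gives
$$\zeta=\mathbb E_{\tilde f}\big[e^{-\alpha S_j}1\{S_j\ge\log L\}\big]\ge cL^{-\alpha}j^{-1/2}.\tag{9}$$

Let $u=1$ for part (a) and $u=512\delta$ for part (b). Put $\Lambda_u=\log(T/u)$ and
$$L=\Big\lfloor\Big(\frac{c_1T}{u\Lambda_u^{3/2}}\Big)^{1/\alpha}\Big\rfloor,$$
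where $c_1\le1$ is a small constant. For $T\ge T_0$, the level $L$ is large enough for (9), and $j+\ell\le C\Lambda_u\le T$. The last inequality uses $\delta\ge e^{-cT}$ in part (b) only. By (9),
$$T\zeta/(j+\ell)\ge cTL^{-\alpha}\Lambda_u^{-3/2}\ge u$$
if $c_1$ is small enough. Hence $\omega\ge u\ge512\delta$, and Lemma A.1 gives $n^*\ge cLu^2/\delta^2$. This is the claimed bound in both cases. ∎

### A.4 Results for policy learning and finite cohorts

**Proof of Corollary 1.** Suppose $\gamma<I_1$. A Markov law defines an episodic Markov decision process with state $(O_t,W_t,Y_t)$. For such processes, Jin et al. (2018) give an online algorithm that plays one Markov regime per episode. It yields a $\delta$-optimal regime with probability at least $7/8$ after a number $m$ of episodes polynomial in the number of states, $T$ and $1/\delta$. Simulate it by Theorem 2 with $s=\alpha/2$ and $\beta=1/8$, stopping if the label bound is exceeded. Since $\Psi(s)\le CT$, this proves (ii).

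Suppose $\gamma\ge I_1$. Use the two laws in the proof of Theorem 4(c), with the final kernel relabeled if necessary so that the rewarded outcome is $1$. Let $O_t$ store the counts of earlier surrogate values and whether all earlier treatments were $1$. The laws are then Markov, with $|\mathcal O|$ polynomial in $T$. Always treating is optimal under both, since any deviation gives return $0$.

Prepend one visit with a fixed outcome. There, treatment $1$ starts the construction, and treatment $0$ leads to a known branch of value $(V_0+V_1)/2$. The wrong first treatment loses more than $1/32$. So a $1/64$-optimal regime takes the right one with probability above $1/2$, and this identifies $\theta$. The coupling argument again gives $n\ge L/4$. This is superpolynomial in $T$, because either $\gamma>I_1$, or $\gamma=I_1>0$ and $v>0$. ∎

**Proof of Proposition 2.** For each stage $t$ and each value $x$ of the matching variable, generate an infinite list of independent patients from the corresponding conditional law. The ideal procedure reads these lists in order.

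The finite folds can be realized as the first $N_{t,x}$ entries of the lists. The counts are independent of the lists, and $N_{t,x}\sim\mathrm{Bin}\{N',\mathbb P(x)\}$ with $N'=\lfloor N/(T+1)\rfloor$. The two procedures agree unless the ideal one visits a list with $N_{t,x}<n$. We have
$$\Pr(N_{t,x}<n)\le n\,\mathbb E\frac1{N_{t,x}+1}\le\frac{n(T+1)}{N\,\mathbb P(x)}.$$
There are at most $n$ runs, so the list is visited with probability at most $n\,\mathbb Q(x)$. The coupling therefore fails with probability at most
$$\frac{n^2(T+1)}N\sum_{t=0}^T\sum_x\frac{\mathbb Q(x)}{\mathbb P(x)}.\tag{10}$$

For (a), $\mathbb Q(x)/\mathbb P(x)\le\nu^{-t}$, so the inner sum is at most $D^t$. Finally, $\sum_{t\le T}D^t\le2D^T$.

For (b), the Markov property shows that a run still has law $\mathbb Q$. For $t\le j$ the window is the whole history. For $t>j$, start the proof of Theorem 1 at visit $t-j$, with recorded variable $(O_{t-j},W_{t-j},A_{t-j})$. The initial norm is at most $\mathcal C$. After $j$ applications of (7), the norm is at most
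$$\rho(s)^j\mathcal C+3\kappa\sum_{i=1}^j\rho(s)^i\le4\kappa\sum_{i=1}^j\rho(s)^i.$$
So Theorem 1 holds for this $s$, and its consequences follow as before. In (10) each inner sum is at most $\mathcal CD^{j+1}$, and $D^{j+1}\le D^3\,\mathcal C^{\log D/\log\{1/\rho(s)\}}$. ∎

## Appendix B. Technical Lemmas

**Lemma B.1.** *For $s\in[0,1]$ we have $B(s)\ge1/\kappa$ and*
$$s(\gamma-I_1)\le\log\rho(s)\le s(\gamma-I_1)+\tfrac12s^2\log^2\kappa.$$
*In particular $I_{1/2}\le I_1$. If $\gamma<I_1$, then (2) has a unique root $\alpha\in(0,1)$, with $\rho<1$ on $(0,\alpha)$ and $\rho>1$ on $(\alpha,1]$. In that case $1-\rho(s)\ge c(\alpha-s)$ on $[\alpha/2,\alpha]$, and $\alpha>1/2$ if and only if $\gamma<I_{1/2}$.*

**Proof.** For $(f,g)\in\mathcal D$, the variable $\log(g/f)$ lies in $[-\log\kappa,\log\kappa]$ and has mean $-\mathrm{KL}(f\,\|\,g)$ under $f$. The range gives $B(s)\ge1/\kappa$. Jensen's inequality and Hoeffding's lemma, followed by maximization over $\mathcal D$, give the display. Its left half at $s=1/2$ gives $I_{1/2}\le I_1$.

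The function $\rho$ is continuous, and it is convex as a maximum of convex functions. Also $\rho(0)=1$ and $\rho(1)=\Gamma>1$. If $\gamma<I_1$, the display gives $\rho(s)<1$ for small $s>0$. Convexity then yields the unique root, the signs, and the chord bound on $[\alpha/2,\alpha]$. Finally, $2\log\rho(1/2)=\gamma-I_{1/2}$. ∎

**Lemma B.2.** *Suppose $K=K'\Pi$ for stochastic matrices $K'$ and $\Pi$. For all distributions $\mu,p$ on $\mathcal Y$ and all $s\in(0,1)$,*
$$\sum_w(\mu K')(w)^{1-s}(pK')(w)^s\le B(s)\Big\{1+\kappa\sum_y\mu(y)^{1-s}p(y)^s\Big\}.$$

**Proof.** By Hölder's inequality, applying $\Pi$ to both distributions cannot decrease the left side. So we may take $K'=K$. Let
$$\tau=\sum_y\min\{\mu(y),p(y)\}\le\sum_y\mu(y)^{1-s}p(y)^s.$$
Write $\mu=(1-\tau)\lambda_0+\tau\lambda$ and $p=(1-\tau)\lambda_1+\tau\lambda$, where $\lambda,\lambda_0,\lambda_1$ are distributions and $\lambda_0,\lambda_1$ have disjoint supports. If $\tau\in\{0,1\}$, choose the undetermined ones arbitrarily subject to this.

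By the definition of $\kappa$, we have $\lambda K\le\kappa\,\lambda_iK$ pointwise for $i=0,1$. Hence
$$\mu K\le(1+\kappa\tau)\lambda_0K,\qquad pK\le(1+\kappa\tau)\lambda_1K.$$
The left side is therefore at most $(1+\kappa\tau)B(s)$. ∎
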